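\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\sgn}{\operatorname{sgn}}
\title{The Exact Cost of Keeping Thresholds Apart in Regression Discontinuity Designs with Multiple Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When regions or firms apply different thresholds to one running variable, comparing them reveals the treatment effect between the thresholds, and hence the best threshold. A planner who moves every group to that threshold loses the comparison. We determine how far apart the thresholds should be kept, and what this costs, when the baseline outcome is nonparametric and changes between periods. We find the exact leading constant of the minimax cumulative welfare loss over $N$ units, allowing any number of groups, covariate imbalance, and small differences in the cost of treatment. With equal costs the loss is asymptotically $\frac32\{\pi^2\sigma^4N/(4b\Gamma^2)\}^{1/3}$, where $\sigma^2$ is the noise level, $b$ is the slope of the effect, and $\Gamma$ is an explicit index of how comparable the groups are. With $K$ equally large and identically composed groups, sharp thresholds lose $(1-K^{-2})^{-1/3}$ times as much as the best individual lottery. Two groups therefore lose only 10\% more. The constant is attained with $O(\log\log N)$ revisions of the thresholds, and this order is necessary.

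\medskip\noindent{\it Keywords:} Regression discontinuity design; Multiple thresholds; Optimal threshold; Minimax regret; Tie-breaker design.
\end{abstract}

\section{Introduction}
Since Thistlethwaite and Campbell (1960), the regression discontinuity (RD) design has been used to evaluate programs that treat everyone whose score exceeds a threshold. Its usual target is the effect at the threshold (Hahn et al., 2001). Many programs, however, are run by several authorities with different thresholds, and this variation carries information about other values of the score (Bertanha, 2020; Cattaneo et al., 2021).

Toda, Wakano and Hoshino (2019) study two groups whose membership is ignorable given covariates. Between the two thresholds one group is treated and the other is not. They use this to estimate the effect on that interval, and then propose a common cost-effective threshold for future interventions. These two steps pull in opposite directions: the estimate needs the thresholds to differ, and the recommendation makes them equal.

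We ask how a planner should resolve this conflict when the program runs for many periods. Which groups should have the higher thresholds, how quickly should the gaps close, and how much welfare is lost by using sharp thresholds instead of lotteries? We answer all three questions with exact constants. The optimal gaps solve a one-dimensional variational problem. With equal costs it is the problem of a body rising against an inverse-square force, and the gaps are proportional to the slope of a cycloid. The lower bound holds even if the effect is known to be linear with a known slope. The proposed policy attains it without either piece of knowledge.

Earlier work on choosing thresholds evaluates a decision made from a given sample (Zhang et al., 2022; Crippa, 2025). The literature on tie-breaker designs weighs welfare against precision, but in a single experiment with individual randomization. Owen and Varian (2020) and Li and Owen (2022) do so in a two-line regression model, and Kluger and Owen (2021) study local linear estimation in such designs.

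The closest sequential results concern bandits with covariates. For two stationary arms that cross with nonzero slope, regret is logarithmic if both arms are linear (Goldenshluger and Zeevi, 2013). For Lipschitz arms with one covariate and the corresponding margin condition, its order is $N^{1/3}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). Greenewald et al.\ (2017), Krishnamurthy et al.\ (2018) and Kim et al.\ (2025) allow a changing baseline and remove it by randomizing individual treatments. These results give rates, and the exponent $1/3$ is not our contribution. An exact constant is classical when the function whose root is sought can be observed directly with noise (Lai and Robbins, 1979), but then information need not be bought. To our knowledge, the exact constant here, the optimal placement of the groups, and the exact comparison with lotteries are new.

Section 2 sets out the model and Section 3 constructs the policy. Section 4 gives matching upper and lower bounds. Section 5 derives closed forms and treats lotteries and the number of revisions. Section 6 evaluates the constants, and Section 7 discusses the scope of the results.

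\section{Model}
\subsection{A repeated design with $K$ groups}
Independent units $i=1,\dots,N$ arrive in $T$ periods, according to a fixed calendar $0=N_0<N_1<\dots<N_T=N$. Period $t$ contains the $n_t$ units in $\mathcal I_t=\{N_{t-1}+1,\dots,N_t\}$, which are identically distributed. Put $y_t=N_t/N$.

Each unit has a running variable $X$, covariates $W$, and a group $D\in\{1,\dots,K\}$, where $K\ge2$ is fixed. The law of $(X,W,D)$ is the same in all periods and is known to the planner; Section 4 relaxes this. We measure $X$ on its percentile scale, so it is uniform on $[0,1]$. Define
\[
q_k(x,w)=\Pr(D=k\mid X=x,W=w),\quad a_{kl}(x)=E[q_kq_l\mid X=x],\quad p_k(x)=\sum_l a_{kl}(x).
\]
Thus $p_k(x)$ is the share of group $k$ at $x$, and $a_{kl}(x)$ measures the covariate overlap of groups $k$ and $l$.

\begin{assumption}\label{as:group}
(Overlap) The functions $a_{kl}$ are continuous and positive on $[0,1]$.
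\end{assumption}

\begin{assumption}\label{as:out}
(Ignorability within periods) For $i\in\mathcal I_t$ and $j=0,1$, the potential outcomes are
\[
Y_{ji}=j\,\tau(X_i)+\mu_t(X_i,W_i)+\varepsilon_{ji},
\]
where $E[\varepsilon_{ji}\mid X_i,W_i,D_i]=0$ and $E[\{\mu_t(X_i,W_i)+\varepsilon_{ji}\}^2\mid X_i,W_i,D_i]\le\sigma^2$.
\end{assumption}

The baselines $\mu_1,\dots,\mu_T$ are unknown, nonrandom and otherwise unrestricted. Outcomes are measured relative to any forecast of the baseline that the planner has, so $\sigma^2$ bounds a mean squared forecast error. The common cost of treatment has been subtracted from $Y_1$, so $\tau$ is a net effect.

\begin{assumption}\label{as:eff}
(Single crossing) The function $\tau$ satisfies $|\tau'|\le B$ and $|\tau''|\le B$. It has a zero $\theta\in[1/4,3/4]$, and $\tau(x)/(x-\theta)\ge1/B$ for $x\ne\theta$.
\end{assumption}

The planner knows $\sigma$ and $B$, but not $\tau$, $\theta$ or $b=\tau'(\theta)$. In the original units of the running variable, $b$ is the slope of the net effect divided by the density.

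The history before period $t$ consists of the records $(X_i,W_i,D_i,Z_i,Y_i)$ of earlier periods and an independent random seed. Here $Z_i$ is the treatment and $Y_i=Y_{Z_ii}$. A \emph{threshold policy} uses the history to choose $c_t\in[0,1]^K$ and sets $Z_i=1(X_i>c_{D_it})$ for $i\in\mathcal I_t$. A \emph{lottery policy} uses the history to choose any treatment probability as a function of $(X,W,D)$, and tosses an independent coin for each unit. Threshold policies are special cases of lottery policies.

\subsection{Regret and overlap}
Groups may have their own reasons to differ. We let treatment in group $k$ carry a known extra cost $N^{-1/3}\Delta_k$, with $\Delta\in\mathbb R^K$ fixed. At this scale the gaps justified by costs are comparable to those needed for learning. With $\tau_k=\tau-N^{-1/3}\Delta_k$, the regret is
\[
R_N=\sum_{i=1}^N E\big[\max\{\tau_{D_i}(X_i),0\}-Z_i\tau_{D_i}(X_i)\big].
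\]
For $\Delta=0$, this is the cumulative shortfall in the welfare criterion of Toda et al.\ (2019, Section 5), and $\theta$ is the optimal threshold.

For large $N$, the function $\tau_k$ changes sign once, at $\theta_k=\theta+N^{-1/3}\Delta_k/b+O(N^{-2/3})$. The loss per unit under thresholds $c$ is then
\begin{equation}\label{eq:loss}
\ell(c)=\sum_k\int_{\theta_k}^{c_k}\tau_k(x)p_k(x)\,dx .
\end{equation}
The treatment propensity is $e_c(x,w)=\sum_kq_k(x,w)1(x>c_k)$, and the overlap created by $c$ is
\begin{equation}\label{eq:M}
M(c)=E(Z-e_c)^2=E[e_c(1-e_c)]=\sum_{k<l}\Big|\int_{c_k}^{c_l}a_{kl}(x)\,dx\Big| .
\end{equation}
Centering the treatment removes the baseline, as in Robinson (1988). For every bounded function $h$,
\begin{equation}\label{eq:id}
E\big[(Z-e_c)\{Y-Zh(X)\}\mid X\big]=E[e_c(1-e_c)\mid X]\,\{\tau(X)-h(X)\}.
\end{equation}
Note that $Z-e_c=0$ unless $X$ lies between the smallest and the largest threshold.

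\section{Estimation}
\subsection{Selection of the gaps}
Fix $(\theta,b)$, write $a_{kl}=a_{kl}(\theta)$, $p_k=p_k(\theta)$ and $\kappa=\sigma^2/b^2$, and for $v\in\mathbb R^K$ let
\[
G(v)=\sum_{k<l}a_{kl}|v_k-v_l|,\qquad Q(v)=\sum_kp_k(v_k-\Delta_k/b)^2 .
\]
To motivate the construction, suppose that after a fraction $y$ of the units the thresholds equal an estimate of $\theta$ plus $N^{-1/3}v(y)$. After rescaling, the gaps cost $Q(v)$ and add overlap at rate $G(v)$. The estimate has variance about $\kappa/S$, where $S$ is the overlap accumulated so far. This suggests minimizing
\[
\int_0^1\Big\{Q(v(y))+\frac{\kappa}{S(y)}\Big\}dy,\qquad S(y)=\int_0^yG(v(z))\,dz .
\]

We first solve the problem of a single period, with a price $\lambda\ge0$ on overlap. For a permutation $\rho$ of the groups, define
\begin{equation}\label{eq:Gamma}
g^\rho_k=\sum_la_{kl}\sgn(\rho_k-\rho_l),\qquad \Gamma_\rho^2=\sum_k\frac{(g_k^\rho)^2}{p_k},\qquad \Gamma=\max_\rho\Gamma_\rho>0 .
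\end{equation}
Since $G(v)=\max_\rho\langle g^\rho,v\rangle$, completing the square gives
\begin{equation}\label{eq:Psi}
\Psi(\lambda):=\max_v\{\lambda G(v)-Q(v)\}=\max_\rho\Big\{\frac{\lambda}{b}\langle g^\rho,\Delta\rangle+\frac{\lambda^2}{4}\Gamma_\rho^2\Big\}.
\end{equation}
Taking the first maximizing $\rho$ in a fixed enumeration, we obtain the maximizer
\begin{equation}\label{eq:v}
v^\lambda_k=\frac{\Delta_k}{b}+\frac{\lambda g_k^\rho}{2p_k}.
\end{equation}
It satisfies $\sum_kp_k(v^\lambda_k-\Delta_k/b)=0$, because $\sum_kg_k^\rho=0$. Reversing $\rho$ changes the sign of $g^\rho$, so $\Psi(\lambda)\ge\Gamma^2\lambda^2/4$. As $\Psi$ is convex and $\Psi(0)=0$, it is an increasing bijection of $[0,\infty)$.

For $0<S\le H$ put $\lambda_H(S)=\Psi^{-1}(\kappa/S-\kappa/H)$. The constant in our main results is
\begin{equation}\label{eq:C}
\mathcal C(\theta,b)=\frac b2V,\qquad V=\inf_{H>0}F(H),\qquad F(H)=\frac\kappa H+\int_0^H\lambda_H(S)\,dS .
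\end{equation}
Let $H^*$ solve $\int_0^HdS/G(v^{\lambda_H(S)})=1$. For $0<y\le1$, define the \emph{schedule} by
\begin{equation}\label{eq:path}
y=\int_0^{S(y)}\frac{dS}{G(v^{\lambda_{H^*}(S)})},\qquad v(y)=v^{\lambda_{H^*}(S(y))}.
\end{equation}

\begin{lem}\label{lem:path}
(a) The solution $H^*$ exists and is unique, $S(y)=\int_0^yG(v(z))dz$, and $\int_0^1\{Q(v)+\kappa/S\}dy=V$. The functions $G(v(y))$ and $Q(v(y))$ are nonincreasing, and $G(v(y))>0$ for $y<1$.

(b) Let $b$ and the $a_{kl}$ range over a compact set of positive values. Then $V$ is continuous in them, and there are constants $C$ and $y_*>0$ such that $|v(y)|\le Cy^{-1/3}$ for all $y$, and $G(v(y))\ge y^{-1/3}/C$ for $y\le y_*$.

(c) Let $\bar G\ge0$ and $\bar Q$ be step functions on $(0,1]$ with $\lambda\bar G-\bar Q\le\Psi(\lambda)$ for all $\lambda\ge0$. If $\bar S(y)=\delta+\int_0^y\bar G$ with $\delta>0$, then
\[
\int_0^1(\bar Q+\kappa/\bar S)\,dy\ge V-4\sqrt{\kappa\delta}/\Gamma .
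\]
\end{lem}
The proof is in Appendix A.

\subsection{Proposed sequential estimation}
\begin{assumption}\label{as:cal}
(Calendar) $N_1=\lceil N^{1/4}\rceil$, $N_t\le N^{1/10}N_{t-1}$ for $t\ge2$, and
\[
\sum_{t\ge2}(y_t-y_{t-1})\,y_{t-1}^{-2/3}\longrightarrow\int_0^1y^{-2/3}dy=3 .
\]
\end{assumption}

This can hold with $T=O(\log\log N)$. Let $\xi=1/\log\log N$. Set $y_t=y_{t-1}^{9/10}$ while $y_{t-1}<\xi$, and $y_t=\min(y_{t-1}+\xi,1)$ afterwards, rounding up to multiples of $1/N$. Each stage has $O(\log\log N)$ periods, and $N_t/N_{t-1}=O(N^{3/40})$. The first stage contributes at most $2\sum_{j\ge0}\xi^{(7/30)(10/9)^j}=o(1)$ to the sum. The second exceeds its integral by $O(\xi^{1/3})$.

The first period is a pilot with thresholds $(0,1,\dots,1)$, so that only group 1 is treated. Let
\[
U_i=\{Z_i-q_1(X_i,W_i)\}Y_i\Big/\sum_{l\ge2}a_{1l}(X_i).
\]
Divide $[0,1]$ into $L=\lceil N^{1/20}\rceil$ equal cells, and divide the pilot into $\lceil16\log N\rceil$ equal blocks, discarding any remainder. For each cell take the median of the block means of $LU_i1(X_i\in\text{cell})$. Let $\hat\tau$ interpolate these values linearly between the midpoints of the cells. Let $\tilde\theta_1$ be the smallest minimizer of $|\hat\tau|$ on $[1/4,3/4]$. Let $\hat b$ be the right derivative of $\hat\tau$ there, clipped to $[1/B,B]$.

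Compute $G$ and the schedule (\ref{eq:path}) at $(\tilde\theta_1,\hat b)$, and set
\[
v_t=v(y_t),\qquad w_t=(y_t-y_{t-1})G(v_t),\qquad S_t=w_1+\dots+w_t .
\]
Let $\Pi$ be the projection onto $[\tilde\theta_1-N^{-1/12},\tilde\theta_1+N^{-1/12}]$. In period $t\ge2$ use the thresholds
\begin{equation}\label{eq:policy}
c_{kt}=m_t+N^{-1/3}v_{kt},\qquad m_t=\Pi\Big(\frac1{S_{t-1}}\sum_{r<t}w_r\tilde\theta_r\Big),
\end{equation}
which lie in $[0,1]$ for large $N$. If $t<T$, compute at the end of the period
\begin{equation}\label{eq:update}
\tilde\theta_t=m_t-\frac{1}{\hat b\,n_tM(c_t)}\sum_{i\in\mathcal I_t}\{Z_i-e_{c_t}(X_i,W_i)\}\{Y_i-Z_i\hat b(X_i-m_t)\}.
\end{equation}
This policy uses no randomization.

\section{Asymptotic Properties}
Assumption \ref{as:group} is maintained from here on. Let $\mathcal P$ be the set of models satisfying Assumptions \ref{as:out} and \ref{as:eff}. The letter $C$ denotes constants that do not depend on $N$, the calendar, or the model in $\mathcal P$.

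\begin{thm}\label{thm:upper}
Under Assumption \ref{as:cal}, the policy of Section 3.2 satisfies
\[
\limsup_{N\to\infty}\ \sup_{\mathcal P}\big\{N^{-1/3}R_N-\mathcal C(\theta,b)\big\}\le0 .
\]
\end{thm}

\begin{proof}
\emph{Step 1: the pilot.} By (\ref{eq:id}), $E[U\mid X]=\tau(X)$, and $E[U^2\mid X]\le C$. Apply Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. With probability at least $1-N^{-2}$, a given median is within $C(L\log N/n_1)^{1/2}$ of the average of $\tau$ over its cell. That average is within $B/L^2$ of the value at the midpoint. Hence, with probability at least $1-1/N$, we have $|\hat\tau-\tau|\le CN^{-1/10}\log N$ and $|\hat\tau'-\tau'|\le CN^{-1/20}\log N$ on $[1/4,3/4]$. By Assumption \ref{as:eff}, this implies
\begin{equation}\label{eq:pilot}
|\tilde\theta_1-\theta|\le CN^{-1/10}\log N,\qquad|\hat b-b|\le CN^{-1/20}\log N .
\end{equation}
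The pilot costs $O(N^{1/4})$ and the exceptional event costs $O(1)$.

We now condition on a pilot satisfying (\ref{eq:pilot}). The quantities $G,Q,S,\kappa,V$ refer to $(\tilde\theta_1,\hat b)$, and all $o(1)$ terms are uniform in $t$, the pilot and the model. For large $N$ the range of $\Pi$ contains $\theta$. By Lemma \ref{lem:path}(b), all later thresholds are within $CN^{-1/12}$ of $\theta$.

\emph{Step 2: the weights.} Each term of the sum in Assumption \ref{as:cal} exceeds the corresponding integral by at least $(y_t-y_{t-1})^2/3$. So $d_N=\max_t(y_t-y_{t-1})\to0$. Lemma \ref{lem:path} then gives
\begin{equation}\label{eq:weights}
S_t\ge y_t^{2/3}/C,\qquad\sum_{r\le t}w_ry_r^{-1/3}\le Cy_t^{1/3},\qquad S(y_t)-S_{t-1}\le Cd_N^{2/3}.
\end{equation}
For the first bound use $S_t\ge y_tG(v_t)$ if $y_t\le y_*$. Otherwise use $S_t\ge S_r$ for some $y_r\in[y_*/2,y_*]$. The second follows from $G(v(y))\le Cy^{-1/3}$. The third follows from the same bound and the monotonicity of $G(v(y))$, by comparing $S_{t-1}$ with the integral of which it is a Riemann sum.

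\emph{Step 3: the estimation error.} By (\ref{eq:id}), the mean of $\tilde\theta_t-\theta$ given the history is a weighted average of $-\{\tau(x)-\hat b(x-\theta)\}/\hat b$ over points $x$ between the extreme thresholds. Its absolute value is therefore at most
\[
\epsilon_N\{|m_t-\theta|+CN^{-1/3}y_t^{-1/3}\},\qquad\epsilon_N=CN^{-1/20}\log N .
\]
Between the extreme thresholds, $Y-Z\hat b(X-m_t)=\mu_t+\varepsilon_Z+o(1)$. Also $n_tM(c_t)=(1+o(1))N^{2/3}w_t$, by (\ref{eq:M}) and Assumption \ref{as:group}. So the variance of $\tilde\theta_t$ given the history is at most $(1+o(1))\kappa/(N^{2/3}w_t)$.

Let $z_t=N^{1/3}\{E(m_t-\theta)^2\}^{1/2}$. The projection does not increase the distance to $\theta$, and martingale differences are orthogonal. Thus, for $1\le t<T$,
\begin{equation}\label{eq:rec}
z_{t+1}\le(1+o(1))\sqrt{\frac{\kappa}{S_t}}+\frac1{S_t}\Big\{w_1N^{1/3}|\tilde\theta_1-\theta|+\epsilon_N\sum_{r=2}^tw_r(z_r+Cy_r^{-1/3})\Big\}.
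\end{equation}
Suppose that $z_r\le2\sqrt{\kappa/S_{r-1}}$ for $2\le r\le t$, which is vacuous when $t=1$. Then $z_r\le Cy_{r-1}^{-1/3}\le CN^{1/30}y_r^{-1/3}$. We have $\epsilon_NN^{1/30}\to0$, and $N^{1/3}|\tilde\theta_1-\theta|=o(y_1^{-1/3})$ by (\ref{eq:pilot}). By (\ref{eq:weights}), the expression in braces is $o(y_t^{1/3})=o(\sqrt{S_t})$. The induction closes for large $N$, and
\[
z_{t+1}^2\le(1+o(1))\kappa/S_t .
\]

\emph{Step 4: the regret.} We have
\[
N^{1/3}(c_{kt}-\theta_k)=N^{1/3}(m_t-\theta)+(v_{kt}-\Delta_k/\hat b)+o(1),
\]
and the middle term has mean zero under the weights $p_k(\tilde\theta_1)$. Expanding (\ref{eq:loss}) gives, for $t\ge2$,
\[
N^{2/3}E\ell(c_t)\le(1+o(1))\frac{\hat b}2\Big\{Q(v_t)+\frac\kappa{S_{t-1}}\Big\}+o(1).
\]
Multiply by $y_t-y_{t-1}$ and sum. By monotonicity, the terms in $Q$ sum to at most $\int_0^1Q(v)dy$. For the terms in $\kappa/S_{t-1}$, fix $\delta>0$. Those with $y_{t-1}\le\delta$ sum to at most $C\delta^{1/3}+o(1)$, by (\ref{eq:weights}) and Assumption \ref{as:cal}. For the others, (\ref{eq:weights}) gives $1/S_{t-1}\le(1+o(1))/S(y_t)$, so they sum to at most $\int_0^1\kappa/S\,dy+o(1)$.

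Letting $\delta\to0$, Lemma \ref{lem:path}(a) bounds the total by $\mathcal C(\tilde\theta_1,\hat b)+o(1)$. This equals $\mathcal C(\theta,b)+o(1)$ by uniform continuity.
\end{proof}

Exact knowledge of the group probabilities is not needed. Suppose the planner uses approximations to $q_k$ and $a_{kl}$, fixed in advance, with uniform error $o(N^{-1/3})$ and with the approximate $q_k$ summing to one. Then $M(c)$ changes by a factor $1+o(N^{-1/3})$, and $e_c$ changes only on an interval of length $O(M(c))$. The conditional means of $U_i$ and $\tilde\theta_t$ move by $o(N^{-1/3})$, and the variance bound in Step 3 persists. This adds $o(1)$ to (\ref{eq:rec}), which is harmless because $S_t$ is bounded.

We next show that no threshold policy does better. For $\theta_0\in(1/4,3/4)$, $b\in[1/B,B]$ and $\zeta>0$, let $\mathcal P(\theta_0,b,\zeta)$ consist of the models in $\mathcal P$ with Gaussian errors and $\tau(x)=b(x-\theta)$ for some $|\theta-\theta_0|\le\zeta$.

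\begin{thm}\label{thm:lower}
For every such $\theta_0,b,\zeta$, and all calendars with $T=o(N^{2/3}/\log^4N)$,
\[
\liminf_{N\to\infty}\ \inf_{\text{threshold policies}}\ \sup_{\mathcal P(\theta_0,b,\zeta)}N^{-1/3}R_N\ \ge\ \mathcal C(\theta_0,b).
\]
\end{thm}

Since $\mathcal C$ is continuous and $\zeta$ is arbitrary, Theorems \ref{thm:upper} and \ref{thm:lower} identify $\mathcal C(\theta,b)N^{1/3}$ as the local minimax regret, up to a factor $1+o(1)$. Theorem \ref{thm:lower} is proved in Appendix B.

\section{Optimal placement of the thresholds}
We now evaluate the constant and the schedule, starting with equal costs.

\begin{thm}\label{thm:closed}
Let $\Delta=0$, and let $\rho$ be the permutation selected in (\ref{eq:v}) for $\lambda>0$, so that $\Gamma_\rho=\Gamma$.

(a) The constant is
\begin{equation}\label{eq:closed}
\mathcal C(\theta,b)=\frac32\Big(\frac{\pi^2\sigma^4}{4b\Gamma^2}\Big)^{1/3},
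\end{equation}
and the schedule is
\[
v_k(y)=\Big(\frac{\pi\sigma^2}{2b^2\Gamma}\Big)^{1/3}\frac{g_k^\rho}{\Gamma p_k}\cot\psi,\qquad y=\frac{2\psi-\sin2\psi}{\pi},\qquad0<\psi\le\frac\pi2 .
\]

(b) We have $\Gamma^2\le(1-\sum_kp_k^3)/3\le(1-K^{-2})/3$. If $a_{kl}=p_kp_l$ for all $k,l$, as when $W$ does not predict the group, then the first inequality is an equality and every ordering of the groups is optimal.

(c) If $K=2$, then $\Gamma^2=p_1p_2(1-\eta^2)^2$. Here $\eta^2=1-a_{12}/(p_1p_2)$ is the share of the variance of the group indicator that $W$ explains at $X=\theta$.
\end{thm}

\begin{proof}
(a) Here $\Psi(\lambda)=\Gamma^2\lambda^2/4$ and $G(v^\lambda)=\Gamma^2\lambda/2$. Substituting $S=H\sin^2\psi$ gives $\lambda_H(S)=(2/\Gamma)\sqrt{\kappa/H}\cot\psi$ and
\[
F(H)=\kappa/H+\pi\sqrt{\kappa H}/\Gamma .
\]
The minimum is $3\{\pi^2\kappa^2/(4\Gamma^2)\}^{1/3}$, attained at $H^*=(2\Gamma\sqrt\kappa/\pi)^{2/3}$. Equation (\ref{eq:path}) becomes $dy=(4/\pi)\sin^2\psi\,d\psi$, and (\ref{eq:v}) gives the schedule.

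(b) Suppose first that $a_{kl}=p_kp_l$. Cut $[0,1]$ into intervals of lengths $p_k$, in any order $\rho$, and let $u_k$ be their midpoints. Then $g_k^\rho/p_k=2u_k-1$. Decomposing the variance of a uniform variable gives $1/12=\sum_kp_k(u_k-1/2)^2+\sum_kp_k^3/12$. Hence $\Gamma_\rho^2=(1-\sum_kp_k^3)/3$.

In general, $(a_{kl}-p_kp_l)$ is a covariance matrix with zero row sums. Therefore $\sum_{k\in\mathcal A,\,l\notin\mathcal A}(a_{kl}-p_kp_l)\le0$ for every set $\mathcal A$. Integrate this over $z$ with $\mathcal A=\{k:v_k<z\}$. It follows that $G(v)$ can only increase when $a_{kl}$ is replaced by $p_kp_l$. The first inequality follows because $\Gamma=\max\{G(v):\sum_kp_kv_k^2=1\}$. The second is Jensen's inequality.

(c) Here $g^\rho=\pm(a_{12},-a_{12})$, so $\Gamma^2=a_{12}^2/(p_1p_2)$.
\end{proof}

The curve $(y,S(y))$ in part (a) is a rescaled cycloid, and the gaps are proportional to its slope. Since $Q(v^\lambda)=\lambda G(v^\lambda)/2$, one third of $V$ is the cost of deliberate separation and two thirds is the cost of estimation error. Part (b) places comparable groups according to their mid-ranks, so groups of equal size get equally spaced thresholds. It is a discrete form of the classical bound on Gini's mean difference in terms of the standard deviation (Plackett, 1947).

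With unequal costs, the price $\lambda$ still falls from infinity to zero along the schedule. By (\ref{eq:Psi}), the groups are first ordered to maximize $\Gamma_\rho$ and are finally ordered by cost. If the cost ordering does not maximize $\Gamma_\rho$, the thresholds change order along the way. If $K=2$ or $a_{kl}=p_kp_l$, all $\Gamma_\rho$ are equal. The planner then keeps the cost ordering and widens its gaps, and
\[
S'(y)^2=G(\Delta/b)^2+\Gamma^2\kappa\{1/S(y)-1/H^*\}.
\]
This is the energy equation of radial motion under an inverse-square force, with final speed $G(\Delta/b)$.

The last theorem compares these policies with lotteries, and with policies that equalize or freeze the thresholds. Write $R_N^*$ for the supremum of $R_N$ over a fixed class $\mathcal P(\theta_0,b,\zeta)$.

\begin{thm}\label{thm:lottery}
Let $\Delta=0$.

(a) Theorem \ref{thm:lower} holds over all lottery policies, with the constant (\ref{eq:closed}) evaluated at $\Gamma^2=1/3$. For each $\epsilon>0$, some lottery policy satisfies Theorem \ref{thm:upper} with that constant plus $\epsilon$.

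(b) For large $N$, a policy that gives all groups the same threshold within each period has $R_N^*\ge N/(CT\log^3N)$.

(c) For large $N$ and any calendar with $T\le\log N$, every lottery policy has $R_N^*\ge N^{1/(3-2^{2-T})}/C$.
\end{thm}

The proof is in Appendix C. By part (a), the exact price of using sharp thresholds is the factor $(3\Gamma^2)^{-1/3}$. By part (c) with $T=2$, estimating the threshold once and then adopting it costs at least order $\sqrt N$, however the first period is designed. Part (c) also shows that regret of order $N^{1/3}$ requires $T\ge\log_2\log N-O(1)$. The calendar of Section 3.2 therefore has the smallest possible order of length.

\section{Numerical values}
Table \ref{tab:ratio} evaluates the formulas of Section 5; the entries are limits and do not come from simulation. A few comparable groups come close to individual randomization. Covariate imbalance can matter much more than the number of groups.

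\begin{table}[htbp]
\centering
\caption{Minimax regret of sharp thresholds divided by that of lotteries, for $\Delta=0$}
\label{tab:ratio}
\begin{tabular}{llc}\hline\hline
Group shares & Covariate imbalance & $(3\Gamma^2)^{-1/3}$\\\hline
Five equal & none & 1.014\\
Three equal & none & 1.040\\
Two equal & none & 1.101\\
$0.2$ and $0.8$ & none & 1.277\\
Two equal & $\eta^2=0.25$ & 1.333\\
Two equal & $\eta^2=0.50$ & 1.747\\\hline
\end{tabular}
\end{table}

For two equal groups without imbalance, the minimax regret is asymptotically $\frac32(\pi^2\sigma^4N/b)^{1/3}$, and the optimal gap is $2\{\pi\sigma^2/(b^2N)\}^{1/3}\cot\psi$. The factor $\cot\psi$ equals $1.73$, $1$, $0.58$ and $0.27$ after about 6\%, 18\%, 39\% and 67\% of the units. It reaches zero only at the end.

\section{Discussion}
We have treated the differences between the thresholds of several groups as something the planner chooses, and found their optimal size, order and duration. When the groups are similar in size and composition, little is lost by giving up lotteries.

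The lower bound concerns baselines that change between periods and are not assumed smooth, although the baselines it uses are mild. They have the form $\sum_kq_k(x,w)u_{kt}(x)$, where $u_{kt}$ has size $O(N^{-1/3}\sqrt T\log^2N)$ and Lipschitz constant $O(\sqrt T\log^2N)$. For $T=O(\log\log N)$, the $u_{kt}$ tend to zero in every H\"older norm of exponent below one. If the baseline is known to be stable, comparisons across periods become informative. If its curvature is known to be bounded, so does the jump at a single threshold; see Hu et al.\ (2022) on smooth bandits. Theorem \ref{thm:lower} makes no claim about these smaller models.

Assumption \ref{as:out} also requires that the mean effect not vary with $W$ given $X$. This is no restriction when membership is ignorable given $X$ alone, since $W$ can then be dropped. Otherwise it is stronger than the assumptions of Toda et al.\ (2019), and removing it would give each group its own unknown optimal threshold. We have also excluded behavioral responses to the threshold, which Imai et al.\ (2026) show can be large. Finally, the pilot was tuned for the proof, and we have not studied its performance in finite samples.

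\appendix
\section{Proof of Lemma \ref{lem:path}}
(a) Let $\lambda<\lambda'$, and let $\delta G$ and $\delta Q$ be the changes in $G$ and $Q$ from $v^\lambda$ to $v^{\lambda'}$. Optimality gives $\lambda\,\delta G\le\delta Q\le\lambda'\,\delta G$. So $G(v^\lambda)$ and $Q(v^\lambda)$ are nondecreasing in $\lambda$. Moreover, $G(v^\lambda)$ is a subgradient of $\Psi$, so it equals $\Psi'(\lambda)$ except at finitely many points. From (\ref{eq:Psi}) and (\ref{eq:v}),
\begin{equation}\label{eq:bounds}
\frac{\Gamma^2\lambda^2}4\le\Psi(\lambda)\le C(1+\lambda^2),\qquad G(v^\lambda)\ge\frac{\Psi(\lambda)}\lambda,\qquad|v^\lambda|\le C(1+\lambda).
\end{equation}
Let $\omega(z)=1/G(v^{\Psi^{-1}(z)})$. This function is positive and nonincreasing, equals $(\Psi^{-1})'(z)$ except at finitely many points, and is at most $2/(\Gamma\sqrt z)$. The integral defining $H^*$ is
\[
\mathcal T(H)=\int_0^H\omega\Big(\frac\kappa S-\frac\kappa H\Big)dS=H\int_0^1\omega\Big(\frac{\kappa(1-u)}{Hu}\Big)du .
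\]
It is strictly increasing, and continuous by dominated convergence. Since $\lambda_H(S)\le CS^{-1/2}$,
\begin{equation}\label{eq:Tbounds}
\int_0^H\frac{dS}{C(1+S^{-1/2})}\le\mathcal T(H)\le CH^{3/2}.
\end{equation}
So $H^*$ exists and is unique. Since $\lambda_H(S)=\int_S^H\omega(\kappa/S-\kappa/h)\kappa h^{-2}dh$, Tonelli's theorem gives $F(H)=\kappa/H+\int_0^H\kappa h^{-2}\mathcal T(h)dh$. Hence $F'(H)=\kappa\{\mathcal T(H)-1\}/H^2$ and $V=F(H^*)$.

Along the schedule, $dS=G(v)dy$ and $Q(v)=\lambda G(v)-\Psi(\lambda)$, with $\lambda=\lambda_{H^*}(S)$. Thus $Q(v)+\kappa/S=\lambda G(v)+\kappa/H^*$, and this integrates to $F(H^*)$. The remaining claims hold because $\lambda$ decreases in $y$ and is positive for $y<1$.

(b) The constants above are uniform on compact sets. By (\ref{eq:Tbounds}), $H^*$ stays in a compact subinterval of $(0,\infty)$. The function $F$ is jointly continuous in $H$ and the parameters, by dominated convergence. So $V$ is continuous. By (\ref{eq:bounds}), both $\lambda_{H^*}(S)$ and $G(v^{\lambda_{H^*}(S)})$ are at most $CS^{-1/2}$ on $(0,H^*]$. They are at least $S^{-1/2}/C$ for $S$ below a fixed positive constant. Equation (\ref{eq:path}) then gives $y^{2/3}/C\le S(y)\le Cy^{2/3}$, and the stated bounds follow.

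(c) Take $H=\bar S(1)$ and $\lambda=\lambda_H(\bar S(y))$. Then $\bar Q+\kappa/\bar S\ge\lambda\bar G+\kappa/H$. The right side integrates to $F(H)-\int_0^\delta\lambda_H(S)dS$, and $\lambda_H(S)\le(2/\Gamma)\sqrt{\kappa/S}$. \qed

\section{Proof of Theorem \ref{thm:lower}}
We use a van Trees argument (Gill and Levit, 1995). Its use for cumulative regret follows Goldenshluger and Zeevi (2013) and Keskin and Zeevi (2014). Here the baseline must hide a change in $\theta$ wherever the planner puts the thresholds, although it is drawn before they are chosen. We arrange this by differentiating in a direction that depends on the history.

\subsection*{The prior}
For $J\ge2$, consider the Faber--Schauder functions $\phi_j$. These are $1$, $x$, and the tents of height one on the dyadic intervals of lengths $1,1/2,\dots,2^{1-J}$. They satisfy $\sum_j|\phi_j|\le J+2$.

If $f:[0,1]\to[0,1]$ is nondecreasing, its linear interpolant $f^J$ on the grid of width $2^{-J}$ is a combination of the $\phi_j$. The coefficients of $1$ and $x$ are $f(0)$ and $f(1)-f(0)$. The coefficient of a tent is, in absolute value, at most half the increase of $f$ over its support. Hence
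\begin{equation}\label{eq:FS}
\text{the squared coefficients sum to at most }1+J/4\le J,\qquad\int_0^1|f-f^J|\le2^{-J}.
\end{equation}

Let $\Phi(x,w)$ be the vector with entries $q_k(x,w)\phi_j(x)$. Let $\chi_A(u)=A^{-1}\cos^2\{\pi u/(2A)\}$ on $[-A,A]$. This density has Fisher information $\pi^2/A^2$. We may decrease $\zeta$ so that $[\theta_0-2\zeta,\theta_0+2\zeta]\subset[1/4,3/4]$. Independently draw $\theta-\theta_0$ from $\chi_\zeta$, and draw all coordinates of $\beta_1,\dots,\beta_T$ from $\chi_A$. Set
\[
\tau(x)=b(x-\theta),\qquad\mu_t=\beta_t^\top\Phi,\qquad\varepsilon_{0i}=\varepsilon_{1i}=\varepsilon_i\sim N(0,\sigma_1^2),
\]
where the errors are independent of everything else and $\sigma_1^2=\sigma^2-A^2(J+2)^2>0$. Every draw belongs to $\mathcal P(\theta_0,b,\zeta)$. Below, $E$ includes the prior, and $\bar R$ is the prior mean of $R_N$.

\begin{lem}\label{lem:info}
Fix a lottery policy. Let $f_{kr}:[0,1]\to[0,1]$ be nondecreasing functions determined by the history before period $r$. Put $O_r=E\{Z_i-\sum_kq_k(X_i,W_i)f_{kr}(X_i)\}^2$ for $i\in\mathcal I_r$. Then every bounded function $m$ of the history before period $t$ satisfies
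\[
\frac1{E(m-\theta)^2}\le\frac{\pi^2}{\zeta^2}+\frac{\pi^2b^2KJ(t-1)}{A^2}+\frac{b^2}{\sigma_1^2}\sum_{r<t}n_r(O_r+2^{1-J}K).
\]
\end{lem}

\begin{proof}
Let $\gamma_r$ collect the coefficients of $f^J_{1r},\dots,f^J_{Kr}$, so that $\gamma_r^\top\Phi=\sum_kq_kf_{kr}^J$. Write $\Phi_i=\Phi(X_i,W_i)$. By (\ref{eq:FS}),
\[
|\gamma_r|^2\le KJ,\qquad E(Z_i-\gamma_r^\top\Phi_i)^2\le O_r+2^{1-J}K .
\]
Let $\chi$ be the product density of $\beta_r$, and let $\varphi$ be the $N(0,\sigma_1^2)$ density. The laws of the seed, of the covariates, and of the assignments given the past do not involve the parameters. Absorbing them into the dominating measure, the joint density of $(\theta,\beta_1,\dots,\beta_{t-1})$ and the history is
\[
\Lambda=\chi_\zeta(\theta-\theta_0)\prod_{r<t}\Big[\chi(\beta_r)\prod_{i\in\mathcal I_r}\varphi\{Y_i-Z_ib(X_i-\theta)-\beta_r^\top\Phi_i\}\Big].
\]
For a fixed history, $m$ and the $\gamma_r$ are constants. Let $\partial=\partial_\theta+b\sum_{r<t}\gamma_r^\top\nabla_{\beta_r}$. Integrate by parts in the parameters, where the boundary terms vanish, and then integrate over the history. This gives $E[(m-\theta)\,\partial\log\Lambda]=1$, where
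\[
\partial\log\Lambda=\frac{\chi_\zeta'}{\chi_\zeta}(\theta-\theta_0)+\sum_{r<t}\Big\{b\gamma_r^\top\nabla\log\chi(\beta_r)-\frac b{\sigma_1^2}\sum_{i\in\mathcal I_r}\varepsilon_i(Z_i-\gamma_r^\top\Phi_i)\Big\}.
\]
Reveal first $\theta$ and the seed. Then, period by period, reveal $\beta_r$, the covariates and assignments, and the errors one at a time. The vector $\gamma_r$ is known before $\beta_r$ is revealed. Each term therefore has conditional mean zero, and the terms are orthogonal. Their second moments sum to at most the stated bound, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection*{Reduction to the variational problem}
Take $J=\lceil\log_2(N^{1/3}\log N)\rceil$ and $A=N^{-1/3}\sqrt T\log N$. The condition on $T$ gives $\sigma_1\to\sigma$. Lemma \ref{lem:info} becomes
\begin{equation}\label{eq:info}
\frac1{E(m-\theta)^2}\le o(N^{2/3})+\frac{1+o(1)}\kappa\sum_{r<t}n_rO_r ,
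\end{equation}
uniformly in $t$ and in the policy.

Evaluate $p_k,a_{kl},G,Q,V$ at $(\theta_0,b)$, and fix $\epsilon>0$. Decrease $\zeta$ until $p_k(x)\ge p_k/(1+\epsilon)$ and $a_{kl}(x)\le(1+\epsilon)a_{kl}$ on $I=[\theta_0-2\zeta,\theta_0+2\zeta]$. For large $N$, every $\theta_k=\theta+N^{-1/3}\Delta_k/b$ is within $3\zeta/2$ of $\theta_0$.

Given any threshold policy, let $c'_{kt}$ be $c_{kt}$ clipped to $I$, and define
\[
m_t=\sum_kp_k(c'_{kt}-N^{-1/3}\Delta_k/b),\qquad v_{kt}=N^{1/3}(c'_{kt}-m_t).
\]
Then $\sum_kp_k(v_{kt}-\Delta_k/b)=0$. Clipping does not increase the loss, so
\begin{equation}\label{eq:losslow}
\ell(c_t)\ge\frac b{2(1+\epsilon)}\big\{(m_t-\theta)^2+N^{-2/3}Q(v_t)\big\}.
\end{equation}
If $c_t\ne c_t'$, the loss is bounded below by a positive constant depending on $\zeta$, while $M\le1$. In all cases, therefore,
\[
M(c_t)\le(1+\epsilon)N^{-1/3}G(v_t)+C_\zeta\,\ell(c_t).
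\]

We may restrict attention to a subsequence with $\bar R=\sum_tn_tE\ell(c_t)=O(N^{1/3})$, since otherwise there is nothing to prove. Apply (\ref{eq:info}) with $f_{kr}(x)=1(x>c_{kr})$, for which $O_r=EM(c_r)$. On $(y_{t-1},y_t]$ set $\bar G=EG(v_t)$ and $\bar Q=EQ(v_t)$. There are positive numbers $\delta_N\to0$ such that, with $\bar S(y)=\delta_N+\int_0^y\bar G$ and for large $N$,
\[
N^{2/3}E(m_t-\theta)^2\ge\frac{\kappa}{(1+2\epsilon)\bar S(y_{t-1})}\qquad\text{for all }t .
\]
Since $\bar S$ is nondecreasing, (\ref{eq:losslow}) yields
\[
N^{-1/3}\bar R\ge\frac b{2(1+2\epsilon)^2}\int_0^1\Big(\bar Q+\frac\kappa{\bar S}\Big)dy .
\]
The inequality $\lambda G-Q\le\Psi(\lambda)$ is preserved by taking expectations. So Lemma \ref{lem:path}(c) bounds the integral below by $V-o(1)$. Letting $\epsilon\to0$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:lottery}}
Use the prior of Appendix B. For a lottery policy, let $\bar e_t(x)$ be the probability of treatment in period $t$, given $X=x$ and the history. Define
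\[
m_t=\int_0^1(1-\bar e_t),\qquad s_t=\Big\{2\int_0^1|x-m_t|\,|\bar e_t(x)-1(x>m_t)|\,dx\Big\}^{1/2}.
\]
Because $\int_0^1\{1(x>m_t)-\bar e_t\}=0$, the loss per unit is exactly
\begin{equation}\label{eq:lotloss}
b\int_0^1(x-\theta)\{1(x>\theta)-\bar e_t(x)\}dx=\frac b2\{(m_t-\theta)^2+s_t^2\}.
\end{equation}
Let $h=\sqrt3s_t$, and let $f(x)$ be $\frac12+(x-m_t)/(2h)$ clipped to $[0,1]$. If $s_t=0$, let $f(x)=1(x>m_t)$. With $Z^*=1(X>m_t)$,
\[
\{Z-f(X)\}^2=\{Z^*-f(X)\}^2+|Z-Z^*|\,|2f(X)-1| .
\]
For $s_t>0$ we have $|2f(x)-1|\le|x-m_t|/h$. So the mean of this expression given the history is at most $h/6+s_t^2/(2h)=s_t/\sqrt3$. For $s_t=0$ it is zero. Taking $f_{kt}=f$ for all $k$ in Lemma \ref{lem:info} gives
\begin{equation}\label{eq:lotinfo}
O_t\le Es_t/\sqrt3 .
\end{equation}

(a) On $(y_{t-1},y_t]$ put $\bar G=N^{1/3}Es_t/\sqrt3$ and $\bar Q=N^{2/3}Es_t^2$. Then $\lambda\bar G-\bar Q\le\lambda^2/12$. The proof of Lemma \ref{lem:path}(c) and the computation of $V$ in Theorem \ref{thm:closed}(a) apply to $\Psi(\lambda)=\lambda^2/12$, that is, to $\Gamma^2=1/3$. Combining (\ref{eq:info}), (\ref{eq:lotloss}) and (\ref{eq:lotinfo}) as in Appendix B gives the lower bound.

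For the upper bound, assign each unit at random to one of $K'$ equally likely artificial groups. By Theorem \ref{thm:closed}(b), Theorem \ref{thm:upper} applies with $\Gamma^2=(1-K'^{-2})/3$. Take $K'$ large.

(b) Now take $J=\lceil\log_2N\rceil$ and $A=\sigma/\{2(J+2)\}$. Lemma \ref{lem:info} and (\ref{eq:lotinfo}) give
\begin{equation}\label{eq:crude}
\frac1{E(m_t-\theta)^2}\le C\Big(T\log^3N+\sum_{r<t}n_rEs_r\Big).
\end{equation}
A common threshold has $s_r=0$, so the claim follows from (\ref{eq:lotloss}).

(c) We use a recursion of the kind familiar from batched bandits (Perchet et al., 2016; Jiang and Ma, 2024). By the Cauchy--Schwarz inequality and (\ref{eq:lotloss}), the sum in (\ref{eq:crude}) is at most $C(N_{t-1}\bar R)^{1/2}$. The same bound holds in all earlier periods. Summing the losses of periods $1,\dots,t$ gives
\[
N_t\le C\bar R\{\log^4N+(N_{t-1}\bar R)^{1/2}\}.
\]
With $t=T$ this implies $\bar R\ge N^{1/3}/C\ge\log^4N$ for large $N$. Lemma \ref{lem:info} with $t=1$ gives $N_1\le C\bar R$. Put $x_t=\max(N_t,\bar R)/\bar R^3$. Then $x_1\le C\bar R^{-2}$ and $x_t\le C\sqrt{x_{t-1}}$, with one constant $C\ge1$. By induction $x_T\le C^2\bar R^{-2^{2-T}}$, and hence $N\le C^2\bar R^{\,3-2^{2-T}}$. \qed

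\end{document}
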